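# Logical inductors, one-way functions and false entropy

Claude

*Autonomous unpublished manuscript*

Some theorems seem to be easy to generate and hard to recognize. Jakobsen [2] asked for a natural variation of the logical inductor of Garrabrant et al. [1] that sees this difference. He also asked for an entropy of logically uncertain variables (LUVs), and how it would relate to computational entropy. Both questions need an upper bound on how fast an inductor learns. In this note I prove such a bound and use it to answer them.

The variation adds *broadcast traders* to the market. They may study all prices for exponential time, but must pass their conclusions to the individual stocks through a short message. The results hold however slow the deductive process is.

- For any computable $g(n)\to\infty$, some logical inductor resists these traders although its day $n$ prices are approximated by circuits of size $n^{O(g(n))}$ (Theorem 3). Finding the circuits is still slow.
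- Every inductor that resists these traders learns all efficiently computable distributions of theorems. Some such inductor fails on a samplable distribution if and only if there are one-way functions, secure against circuits at infinitely many lengths (Theorem 4).
- Consider an exponential time function of a uniform input, described bit by bit. Up to small errors, the entropy that the inductor of Theorem 3 assigns to its value lies between its false entropies [3] against slightly superpolynomial and against polynomial size circuits (Theorem 6).
- Jakobsen's own candidates, the restricted $r$-traders, cannot give the separation. With polynomial bounds on sentence length, and no access to plausible assessments, they exploit exactly the same markets as $r$-traders and as exponential time traders (Theorem 9).

The closest earlier work is outside logical induction. Kosoy's optimal estimators [4] assign probability $1/2$ to hard-core bits, for one distributional problem at a time. Fortnow [5] shows that a computable distribution fitted to a pseudorandom generator is close to uniform. Dwork et al. [6] show that predictors with small circuits can pass tests that see one prediction, while tests with oracle access can force hardness. Theorems 3 and 9 give a similar contrast for a single market that prices all sentences.

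## 1 Broadcast traders

Fix a consistent, computably enumerable theory $\Gamma$ containing Peano arithmetic. Sentences are binary strings, and numerals are binary. The deductive process $\overline D$ is a computable increasing sequence of finite sets of theorems, such that each theorem follows propositionally from some $D_n$. A *world* is a truth assignment that respects the Boolean connectives. It is *plausible on day $n$* if it satisfies $D_n$.

As in [1], a *market* $\overline{\mathbb P}$ is a computable assignment of rational prices $\mathbb P_n(\phi)\in[0,1]$. A *feature* is a straight-line program built from prices, rationals, $+$, $\times$, $\max$ and $x\mapsto1/\max(1,x)$. A strategy $T_n$ places finitely many *orders* $\xi_\phi$, each a feature of the prices up to day $n$. Its value in a world $W$ is
$$W(T_n)=\sum_\phi \xi_\phi\,\bigl(W(\phi)-\mathbb P_n(\phi)\bigr).$$
The *plausible assessments* of a trader are the numbers $\sum_{i\le n}W(T_i)$ with $W$ plausible on day $n$. The trader *exploits* the market if they are bounded below but not above. A *logical inductor* is a market that no Garrabrant trader, that is, no polynomial time trader, exploits.

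Exponential time means $2^{\mathrm{poly}(n)}$, and $\log$ has base 2. Circuits are Boolean, write numbers in binary, and count their inputs and outputs in their size.

**Definition 1.** A *broadcast trader* runs on day $n$ for time $2^{p(n)}$, where $p$ is a polynomial, and outputs:

1. a list $z$ of at most $p(n)$ features of any prices up to day $n$, each truncated to $[0,1]$, called the *broadcast*;
2. a circuit of size at most $p(n)$ that maps each sentence $\phi$, up to its input length, to a formula $\xi_\phi(z,t)$.

A formula uses the same operations as a feature, without shared subexpressions. For every value of $z$, it must be nonincreasing in $t\in[0,1]$. The order for $\phi$ is $\xi_\phi(z,\mathbb P_n(\phi))$. A *broadcast inductor* is a logical inductor that no broadcast trader exploits.

So, given the broadcast, the trader never buys more of a stock because it is more expensive. It can trade exponentially many stocks per day, and there is no cap on its total volume.

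Everything we need about learning comes from the next lemma. Its proof reinvests a fixed budget, in the manner of [1].

**Lemma 1.** *Suppose no broadcast trader exploits $\overline{\mathbb P}$. Let $\overline T$ be a broadcast trader that only trades sentences decided by $\Gamma$, whose truth values are computable in exponential time. Let $v_n$ be the value of $T_n$ under these truth values. If there is a constant $K$ with $W(T_n)\ge-K$ for all worlds $W$ and all large $n$, then $\limsup v_n\le0$.*

*Proof.* Increase $K$ so that it is positive and the bound holds for all $n$. Fix a rational $\epsilon>0$. Call day $i<n$ *settled on day $n$* if $n$ steps of a fixed search find a $j\le n$ such that $D_j$ propositionally decides every sentence traded on day $i$. Every day is eventually settled and stays settled. Define
$$\alpha_n=\min(1,\max(0,v_n/\epsilon-1)),\qquad w_n=\alpha_n(1-u_n),$$
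where $u_n$ is the sum of $w_i$ over the days $i<n$ not settled on day $n$. By induction, $u_n+w_n\le1$.

The number $w_n$ is a feature that can be written down in exponential time. Adding it to the broadcast gives a broadcast trader with strategies $w_nT_n$. In a plausible world, each settled day contributes $w_iv_i\ge\epsilon w_i$, and the other days contribute at least $-K$ together. This trader does not exploit the market, so $\sum w_i<\infty$. Hence $u_n\to0$ and $\alpha_n\to0$, so $v_n<2\epsilon$ for large $n$. □

**Theorem 2** (Variation of Theorem 4.2.1 of [1])**.** *Suppose no broadcast trader exploits $\overline{\mathbb P}$. Let $\Theta_n$ be sets of theorems of polynomial length, recognized by polynomial size circuits that can be found in exponential time. Then $\mathbb P_n(\phi)\to1$ uniformly over $\phi\in\Theta_n$. For refutable sentences the same holds with limit $0$.*

*Proof.* Put $r(t)=\min(1,\max(0,(1-t)/\epsilon-1))$ and $R_n=\sum_{\phi\in\Theta_n}r(\mathbb P_n(\phi))$. Broadcast $z=1/\max(1,R_n)$ and order $z\,r(t)$ of each $\phi\in\Theta_n$. This buys at most one stock in total, and $v_n\ge\epsilon\min(1,R_n)$. By Lemma 1, $R_n\to0$. So eventually all prices in $\Theta_n$ exceed $1-2\epsilon$. For refutable sentences, sell instead, using $r(1-t)$. □

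Following [2], a sequence $\overline\Phi$ of random theorems is *efficiently samplable* if $\Phi_n\sim A(U_n)$, where $A$ runs in polynomial time and $U_n$ is uniform on $\{0,1\}^n$. It is *efficiently computable* if $|\Phi_n|\le n$ and $\Pr[\Phi_n=\phi]$ is computable in polynomial time. Say that a market *learns* $\overline\Phi$ if $\mathbb E\,\mathbb P_n(\Phi_n)\to1$.

The support of an efficiently computable sequence can be recognized in polynomial time. So every broadcast inductor learns all such sequences, which is the property in [2, Theorem 3].

## 2 An inductor with small circuits

We modify the construction of [1] in three ways. We add the broadcast traders, we let traders enter slowly, and we add a tiny supply of each stock that grows with its price. Each price is then determined by the broadcasts and a few scaling factors.

**Theorem 3.** *Let $g$ be a computable function with positive integer values and $g(n)\to\infty$, and put $s=s(n)=(n+1)^{g(n)}$. There is a broadcast inductor such that $\mathbb P_n$ is $0$ on sentences longer than $s$, and on the other sentences is within $2^{-s}$ of the output of a circuit of size $s^c$. Here $c$ is an absolute constant.*

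*Proof.* **The traders.** List the Garrabrant and broadcast traders as $\overline T^1,\overline T^2,\dots$, with each algorithm occurring infinitely often and $\overline T^k$ clocked by the polynomial $(n+1)^k$. Invalid outputs count as the empty trade. We can test for this because monotonicity of a formula is decidable, by Tarski's theorem. Also replace $T^k_n$ by the empty trade when $k>g(n)$. For each $k$ this changes finitely many days, so it does not affect exploitation.

We use the Budgeter of [1, Section 5.2]. For an integer $b\ge1$, put $\lambda^k_{b,n}=0$ if $\overline T^k$ had a plausible assessment $\le-b$ before day $n$. Otherwise put
$$\lambda^k_{b,n}=\min_W\ 1\Big/\max\Bigl(1,\ \frac{-W(T^k_n)}{b+\sum_{i<n}W(T^k_i)}\Bigr),$$
where $W$ ranges over the worlds plausible on day $n$. This is continuous in the day $n$ prices. After the first factor below 1, all later factors are 0. So the budgeted trader with strategies $\lambda^k_{b,n}T^k_n$ has plausible assessments at least $-b$. It equals $\overline T^k$ if the assessments of $\overline T^k$ stay above $-b$.

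Put $\lambda^k=\sum_b2^{-b}\lambda^k_{b,n}$. On any given day the factors are 1 for all $b$ above a computable bound, so this sum is computable.

**The prices.** Set $\gamma=2^{-2s}$, $\rho=2^{-s-1}$ and $\tau=\gamma\rho^2/2$. Give price 0 to sentences longer than $s$. For a vector $q$ of prices of the others, define
$$E_\phi(q)=\sum_{k\le g(n)}2^{-k}\lambda^k\xi^k_\phi-\gamma q_\phi,$$
where $\xi^k_\phi$ is the order of $\overline T^k$. By Brouwer's theorem the map $q\mapsto q+E(q)$, truncated to the unit cube, has a fixed point. There $E_\phi(q)(w-q_\phi)\le0$ for all $\phi$ and $w\in\{0,1\}$. By continuity, a search finds a rational $q$ with
$$E_\phi(q)\,(w-q_\phi)\le\tau\qquad\text{for all }\phi\text{ and }w\in\{0,1\}.\tag{1}$$
Let $\mathbb P_n=q$.

Give the budgeted trader $(k,b)$ weight $2^{-k-b}$. By (1), the weighted sum of the day $n$ strategies has value at most $2^{s+1}(\tau+\gamma)\le2^{1-n}$ in every world. So the weighted sum of the assessments is at most 2. Since $\sum_{k,b}2^{-k-b}b=2$, each weighted plausible assessment is at most 4. A trader whose assessments are bounded below equals one of its budgeted versions, so its assessments are also bounded above. Thus $\overline{\mathbb P}$ is a broadcast inductor.

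**The circuit.** The Garrabrant traders trade at most $s^2$ sentences on day $n$. We store approximations of their prices in a table. For any other $\phi$, freeze the factors $\lambda^k$ and the broadcasts $z^k$ at their actual values, and put
$$e(t)=\sum_k2^{-k}\lambda^k\xi^k_\phi(z^k,t)-\gamma t,$$
summing over the broadcast traders with $k\le g(n)$. Then $e(q_\phi)=E_\phi(q)$, and $e$ decreases at rate at least $\gamma$.

If $q_\phi+\rho\le t\le1$, then (1) with $w=1$ gives $e(q_\phi)\le\tau/\rho=\gamma\rho/2$, so $e(t)\le-\gamma\rho/2$. In the same way, $0\le t\le q_\phi-\rho$ implies $e(t)\ge\gamma\rho/2$. Now run a binary search, using the sign of an estimate of $e$ with error less than $\gamma\rho/2$. The lower endpoint stays below $q_\phi+\rho$, and the upper endpoint stays above $q_\phi-\rho$. After $s+1$ steps the lower endpoint is within $2^{-s}$ of $q_\phi$.

By induction on its length, a formula of length $s$ has absolute value and Lipschitz constant $2^{O(s)}$ on the unit cube. It can also be evaluated at rational points in polynomial time. So it is enough to hardwire $O(s)$ bits of each frozen number, together with the traders' circuits. The resulting circuit has size polynomial in $s$. □

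## 3 One-way functions

Call a polynomial time function $f$ *one-way* if there is a polynomial $p$ with the following property. For each $k$ there are infinitely many $n$ at which every circuit of size $n^k$ fails to invert $f(U_n)$ with probability at least $1/p(n)$.

The reductions of Yao [7] and Håstad et al. [3] work one length at a time. They turn such an $f$ into a polynomial time generator $G:\{0,1\}^n\to\{0,1\}^{2n}$ such that, for each $k$ and infinitely many $n$, no circuit of size $(n+1)^k$ distinguishes $G(U_n)$ from $U_{2n}$ with advantage $1/k$.

**Theorem 4.** *One-way functions exist if and only if some broadcast inductor fails to learn some efficiently samplable sequence $\overline\Phi$ of theorems. When they exist, we can have $\liminf\mathbb E\,\mathbb P_n(\Phi_n)=0$.*

So, assuming one-way functions, there is a logical inductor with the property of [2, Theorem 3] but not that of [2, Theorem 2].

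*Proof.* Suppose $G$ exists. Security at a given length is decidable. So we can compute $n_1<n_2<\cdots$ such that at length $n_k$ no circuit of size $(n_k+1)^{2ck}$ has advantage $1/k$. Let $g(n)$ be the least $k$ with $n\le n_k$, and take the inductor of Theorem 3.

For $y\in\{0,1\}^{2n}$ let $\pi_y$ be the sentence "$\exists x\in\{0,1\}^n:G(x)=y$". Consider the trader that sells $2^{-2n}$ of each $\pi_y$. It risks at most 1 per day, and $v_n\ge\mathbb E\,\mathbb P_n(\pi_{U_{2n}})-2^{-n}$. By Lemma 1, $\mathbb E\,\mathbb P_n(\pi_{U_{2n}})\to0$.

Fix a rational $\epsilon>0$. For large $n$, a circuit of size $s^{2c}$ can write down $\pi_y$, approximate its price, and accept if the result exceeds $\epsilon$. It accepts $U_{2n}$ with probability tending to 0. Along the days $n_k$ the same therefore holds for $G(U_n)$. So the samplable theorems $\Phi_n=\pi_{G(U_n)}$ satisfy $\mathbb E\,\mathbb P_{n_k}(\Phi_{n_k})\to0$.

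Conversely, suppose there are no one-way functions, and let $A$ sample $\overline\Phi$. For some $k$ and all large $n$, a circuit $I_n$ of size $n^k$ inverts $A(U_n)$ with probability at least $1-1/n$. We can find it by exhaustive search. The sets $\Theta_n=\{\phi:A(I_n(\phi))=\phi\}$ satisfy the hypothesis of Theorem 2, and $\Pr[\Phi_n\in\Theta_n]\to1$. So every broadcast inductor learns $\overline\Phi$. □

There is also a worst-case version. A language $L\in\mathsf{EXP}$ has polynomial size circuits if and only if every broadcast inductor, on all large days $n$, prices all the sentences "$x\in L$" with $|x|=n$ within $1/3$ of their truth values. If the circuits exist, find them by search and use Theorem 2. If not, define $g$ as above from lengths $n_k$ at which $L$ has no circuit of size $(n_k+1)^{2ck}$. Rounding the approximate prices then cannot decide $L$ at these lengths once $k$ is large.

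## 4 The entropy of an LUV

Let $f_n:\{0,1\}^a\to\{0,1\}^\ell$ be computable in exponential time. The lengths $a=a(n)$ and $\ell=\ell(n)$ are positive, polynomially bounded and computable in polynomial time. For each $y$, the value $f_n(y)$ is an LUV.

Let $\psi_{x,y}$ express "$f_n(y)=x$" as a conjunction of the sentences "bit $j$ of $f_n(y)$ is 1" or their negations. This encoding matters: in every world, at most one $\psi_{x,y}$ holds for each $y$.

Let $Y$ be uniform, let $X=f_n(Y)$, and write $P(x,y)=\mathbb P_n(\psi_{x,y})$. For a function $C$ of pairs, put
$$\mathbb E[C]=\mathbb E\,C(X,Y),\qquad\langle C\rangle=2^{-a}\sum_{x,y}C(x,y).$$

**Definition 2.** The *entropy* of $f_n(y)$ on day $n$ is $-\sum_xP(x,y)\log P(x,y)$. Its average over $y$, and the *surprisal*, are
$$H_n=\langle-P\log P\rangle,\qquad S_n=\mathbb E[-\log P].$$
The *false entropy* $F_n(\sigma)$ is the maximum of $H(Z)-a$ over all $Z$ on $\{0,1\}^{\ell+a}$ that no circuit of size $\sigma$ distinguishes from $(X,Y)$ with advantage more than $1/\sigma$. Here $H$ is Shannon entropy.

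Since $H(X,Y)=a$, this is the false entropy of [3], taken against circuits: the Shannon form of HILL entropy, minus the true entropy. It lies in $[0,\ell]$ and is nonincreasing in $\sigma$.

We first express it as a prediction loss. The minimax method is that of Barak, Shaltiel and Wigderson [8]. For conditional entropy over polynomial size alphabets, such a characterization is due to Vadhan and Zheng [9]; see also [10]. We need it for unnormalized predictions over a large alphabet. Put $\kappa=\log e$ and
$$\Lambda(C)=\mathbb E[-\log C]+\kappa(\langle C\rangle-1).$$

**Lemma 5.** *There is an absolute constant $d$ such that, for $\sigma\ge a+\ell$:*

1. *some circuit $C$ of size $\sigma^d$, with values in $(0,1]$ and $\langle C\rangle\le2$, has $\Lambda(C)\le F_n(\sigma)+O(1/\sigma)$;*
2. *every circuit $C$ of size $\sigma$ with values in $[2^{-\sigma},2]$ has $\Lambda(C)\ge F_n(\sigma^d)-O(1/\sigma)$.*

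*Proof.* For the first part, put $\mu=(a+\ell)\sigma$. Let $L$ range over convex combinations of $\{0,1\}$-valued circuits of size $\sigma$ and their complements, and consider
$$\Psi(Z,L)=H(Z)+\mu\bigl(\mathbb E\,L(Z)-\mathbb E[L]\bigr).$$
If $Z$ can be distinguished with advantage more than $1/\sigma$, then $\min_L\Psi<0$. Otherwise $\min_L\Psi\le H(Z)\le a+F_n(\sigma)$. As $\Psi$ is concave in $Z$ and affine in $L$, the minimax theorem gives an $L$ with $\max_Z\Psi\le a+F_n(\sigma)$.

By Gibbs' inequality this maximum is $\log N-\mu\,\mathbb E[L]$, where $N=\sum_{x,y}2^{\mu L(x,y)}$. So $C_0=2^{a+\mu L}/N$ has $\langle C_0\rangle=1$ and $\Lambda(C_0)\le F_n(\sigma)$.

By Hoeffding's inequality and a union bound, some average of $\mathrm{poly}(\sigma)$ circuits is within $1/(4\mu\sigma)$ of $L$ everywhere. Hardwiring an approximation of $\log N$, we compute $C_0$ within a factor $2^{\pm1/\sigma}$ by a circuit of size $\mathrm{poly}(\sigma)$. This changes $\Lambda$ by $O(1/\sigma)$. Finally, replace values above 1 by 1. That cannot increase $\Lambda$, since $\kappa t-\log t$ is increasing for $t\ge1$.

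For the second part, let $Z$ attain $F_n(\sigma^d)$. The function $-\log C$ has values in $[-1,\sigma]$, and a circuit of size $\mathrm{poly}(\sigma)$ computes it within $1/\sigma$. Comparing its output with thresholds shows that $\mathbb E(-\log C(Z))\le\mathbb E[-\log C]+O(1/\sigma)$ when $d$ is large enough. Gibbs' inequality gives
$$H(Z)\le\mathbb E(-\log C(Z))+a+\log\langle C\rangle,$$
and $\log\langle C\rangle\le\kappa(\langle C\rangle-1)$. □

**Theorem 6.** *Every broadcast inductor has $\langle P\rangle\to1$ and, for every polynomial $p$,*
$$S_n\le F_n(p(n))+o(1),\qquad H_n\le F_n(p(n))+o(\ell).$$
*The inductor of Theorem 3 also has, for an absolute constant $c'$,*
$$S_n\ge F_n(s^{c'})-o(1),\qquad H_n\ge F_n(s^{c'})-o(\ell).$$

The inductor of Theorem 3 does not depend on $f_n$. One market satisfies these bounds for all such LUVs.

*Proof.* We use strategies that order $2^{-a}\xi(x,y,t)$ of each $\psi_{x,y}$. Call $\xi$ *admissible* if it is nonincreasing in $t$ and given by a circuit as in Definition 1. With $\xi$ evaluated at $t=P(x,y)$, the true value of the strategy is $\mathbb E[\xi]-\langle P\xi\rangle$.

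For $\xi=-1$ the value is at least $-1$ in every world. So Lemma 1 gives $\limsup\langle P\rangle\le1$. Now let $\xi$ be admissible with $|\xi|=O(\ell)$. The strategy given by $\xi/\ell$ loses at most $O(1+\langle P\rangle)$ in any world, so
$$\mathbb E[\xi]\le\langle P\xi\rangle+o(\ell).\tag{2}$$
Taking $\xi=\ell$ shows that $\langle P\rangle\to1$.

Fix a power $\eta\le1/2$ of two and put $\delta=\eta2^{-\ell}$. It is enough to prove each bound with an extra error $O(\eta)$, where the constant does not depend on $\eta$.

**Upper bounds.** We may assume $p(n)\ge a+\ell+n$. By Lemma 5 and exhaustive search, we can find in exponential time a polynomial size circuit $C$ such that, for large $n$,
$$\delta\le C\le1,\qquad\langle C\rangle\le3,\qquad\Lambda(C)\le F_n(p(n))+O(\eta).$$
Here we have raised values below $\delta$ to $\delta$, which adds at most $\eta$ to $\langle C\rangle$.

Put $\delta'=2^{-a}\delta/5$ and take $\xi=C/\max(t,\delta')$. This strategy only buys, and it spends at most $\langle C\rangle$. So Lemma 1 gives $\mathbb E[C/\max(P,\delta')]\le\langle C\rangle+o(1)$. A single true pair with $P\le\delta'$ would contribute at least 5 to the left side. For large $n$ there is therefore no such pair, and
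$$\mathbb E[C/P]\le\langle C\rangle+o(1).\tag{3}$$
Since $\log u\le\kappa(u-1)$,
$$S_n=\mathbb E[-\log C]+\mathbb E[\log(C/P)]\le\Lambda(C)+o(1).$$

The same inequality gives $-P\log P\le-P\log C+\kappa(C-P)$. Apply (2) with $\xi$ equal to $\log C$, rounded to within $\eta$. Together these give $H_n\le\Lambda(C)+O(\eta)+o(\ell)$.

**Lower bounds.** For large $n$, Theorem 3 gives a circuit $C'$ of size $s^{2c}$ with $P+\delta\le C'\le P+2\delta$. By the second part of Lemma 5, with $c'=2cd$,
$$F_n(s^{c'})\le\mathbb E[-\log(P+\delta)]+O(\eta)+o(1).$$
The expectation is at most $S_n$, which gives the first lower bound.

The function $-\log(t+\delta)$ is convex and decreasing. On $[0,1]$ it is within $\eta$ of a maximum of polynomially many decreasing affine functions with rational coefficients: take tangents at geometrically spaced values of $t+\delta$, and round them. This maximum is an admissible $\xi$. So (2) gives
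$$\mathbb E[-\log(P+\delta)]\le\langle-P\log(P+\delta)\rangle+O(\eta)+o(\ell)\le H_n+O(\eta)+o(\ell).\qquad\square$$

If we may choose the inductor, the two bounds become an exact characterization.

**Corollary 7.** *Let $k(n)$ be computable and rational. Then $F_n(p(n))\ge k(n)-o(1)$ for every polynomial $p$ if and only if some broadcast inductor has $S_n\ge k(n)-o(1)$.*

*Proof.* The upper bound gives the "if" direction. For the other, note that $F_n(\sigma)$ can be computed to any accuracy. Let $g(n)$ be the largest $j\le n$ for which an estimate of $F_n((n+1)^{c'j})$, accurate to $1/j$, is at least $k(n)-2/j$. Let $g(n)=1$ if there is none. Then $g(n)\to\infty$ and $F_n(s^{c'})\ge k(n)-o(1)$, so the lower bound applies. □

Consider the example in [2]. Here $h_n$ is a one-way permutation of $\{0,1\}^{2n}$, and $f_n(y)$ is the first half of $h_n^{-1}(y)$. Suppose $h_n$ hides this half, in the sense that $(X,Y)$ is pseudorandom against polynomial size circuits at all large lengths. The inductor from Corollary 7 with $k(n)=n$ then has $H_n=n-o(n)$.

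We can also find its prices. Put $R=2^{-n}/P$. The proof of (3), with $C=2^{-n}$, gives $\mathbb E[R]\le1+o(1)$. The bound on $S_n$ gives $\mathbb E[\ln R]\ge-o(1)$. So the nonnegative variable $R-1-\ln R$ has expectation tending to 0, and
$$2^n\,\mathbb P_n(\psi_{X,Y})\to1\quad\text{in probability.}$$
By Theorem 2, the conjunction of $\psi_{x,y}$ with a true sentence "$h_n(x\circ r)=y$" has price tending to 1. This is the price difference proposed for labeled stocks in [2, Section 3], with the label written into the sentence.

One-wayness alone is not enough for entropy $n$. A one-way permutation can copy $x$ to its output, and then Theorem 6 gives $S_n\to0$.

## 5 Restricted $r$-traders

An *$r$-trader* computes a strategy from $(n,r)$ in polynomial time, and plays the sum of these over all $|r|\le p(n)$. A *restricted $r$-trader* computes from $(n,\phi)$, in polynomial time, an order for $\phi$ alone, for all $|\phi|\le p(n)$. That order may depend on the prices of other stocks.

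This differs from [2] in two ways. I use a polynomial bound $p$ for both kinds of trader, where [2] uses $n$ and offers a polynomial as an alternative for $r$-traders. I also do not let orders depend on the trader's plausible assessments.

**Definition 3.** An *exponential time trader* writes its strategy in time $2^{p(n)}$ for a polynomial $p$. It reads and trades only sentences of length at most $p(n)$. Every line of its features has absolute value at most $2^{2^{p(n)}}$, whatever the prices are.

Every restricted $r$-trader is an $r$-trader. Every $r$-trader is an exponential time trader, even if it reads its own holdings, since these can be recomputed.

To go in the other direction, we make the market do the computation. The trader places called-off bets on the location of the market's first mistake. The possible locations exclude each other, so exponentially many bets carry bounded risk. Pointing at a wrong step is an idea from refereed games [11], and sentences about the market's own prices are used in [1, Section 4.11]. Hazan and Kakade [12] obtain fixed points from calibrated forecasters.

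**Lemma 8.** *Suppose no restricted $r$-trader exploits $\overline{\mathbb P}$, and let $m=m(n)$ be a polynomial. For $i\in\{0,1\}^m$, let $Q_{n,i}$ be a feature of the prices up to day $n$ and of variables $(v_j)_{j\in\{0,1\}^m}$. Assume that it has values in $[-\frac12,\frac12]$ and can be written down in polynomial time. Then there are features $V_{n,i}$ with values in $[-1,1]$, which can be written down in polynomial time, such that for all large $n$ and all $i$,*
$$|V_{n,i}-Q_{n,i}(V_n)|<\eta:=2^{-2^m}.$$

*Proof.* Fix a prefix-free code $w(n,i,\pm)$ with polynomial time encoding and decoding. For a program $e$, chosen below, let $\beta_{d,j}$ be the sentence "$e$ halts on input $d$, and bit $j$ of its output is 1". Let $A^\pm_{d,n,i}$ be the conjunction of these sentences and their negations that spells $w(n,i,\pm)$. For fixed $d$, at most one of these conjunctions holds in any world.

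Write $p^\pm=\mathbb P_n(A^\pm_{d,n,i})$ and $\delta=2^{-m-n}$, and define
$$V=V_{d,n,i}=\frac{p^+-p^-}{\max(\delta,\,p^++p^-)}.$$
Let $\theta$ be $(Q_{n,i}(V_{d,n})-V)/\eta$, truncated to $[-1,1]$. Both are polynomial size features, since $1/\eta$ can be obtained by repeated squaring.

The market is computable. So by the recursion theorem we can choose $e$ to act as follows. On input $d$ it searches for the first pair $(n,i)$ with $n\ge d$ and $|\theta|=1$, and outputs $w(n,i,\operatorname{sign}\theta)$.

The *bet* $(d,n,i)$ orders $\theta(1-V)$ of $A^+_{d,n,i}$ and $-\theta(1+V)$ of $A^-_{d,n,i}$ on day $n$. It costs
$$\theta\bigl((p^+-p^-)-V(p^++p^-)\bigr),$$
which is at most $\delta$ in absolute value. For fixed $d$, at most one bet pays anything in a given world, and the payment is at least $-2$. If $e$ outputs $w(n,i,+)$, then $\theta=1$ and $V<\frac12$, so this bet pays at least $\frac12$ in worlds satisfying $A^+_{d,n,i}$. The other sign is symmetric.

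Our trader plays in rounds, starting on day 1. In the round that starts on day $d$, it places all the bets $(d,n,i)$ on each day $n$. The next round starts on the first day $n'>d$ on which $n'$ steps of a fixed search find:

- the output $w(n,i,\pm)$ of $e$ on $d$, with $n<n'$, and
- a $j\le n'$ such that $D_j$ propositionally implies $A^\pm_{d,n,i}$.

The current round can be found in polynomial time, and each traded sentence identifies its bet. So this is a restricted $r$-trader.

The costs of all its bets add up to at most $\sum_n2^m\delta=1$ in absolute value. So in round $t$ its plausible assessments are at least $(t-1)/2-3$. It does not exploit the market, so there is a last round, starting on some day $d$. If $e$ halted on $d$, then $\Gamma$ would prove the corresponding conjunction and the round would end. Hence $|\theta|<1$ for all $n\ge d$ and all $i$. Take $V_{n,i}=V_{d,n,i}$ for this $d$. □

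**Theorem 9.** *With the conventions of this section, restricted $r$-traders, $r$-traders and exponential time traders exploit exactly the same markets.*

*Proof.* Suppose no restricted $r$-trader exploits $\overline{\mathbb P}$, and let $\overline T$ be an exponential time trader with polynomial $p$.

We first rewrite its program so that any one line can be found in polynomial time. Pad the program to a standard length. Let it begin with the constants $\pm1$ and all prices that it is allowed to read, and end with one order for each sentence of length at most $p(n)$, both in a standard order. Other constants can be built from $\pm1$. The rest of the program is described by a table of bits: $b(i,o)$ says that line $i$ uses operation $o$, and $b_1(i,j)$ and $b_2(i,j)$ say that line $j$ is its first or second argument.

A Turing machine writes this table in exponential time. Its tableau is a Boolean circuit whose gates can be found in polynomial time, and we simulate these gates by $xy$ and $1-x$. We then compute the value of line $i$ as
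$$u_i=\sum_o b(i,o)\cdot o\Bigl(\sum_{j<i}b_1(i,j)u_j,\ \sum_{j<i}b_2(i,j)u_j\Bigr),$$
one operation at a time. After padding, the new program has $N=2^{q(n)}$ lines, for a polynomial $q(n)\ge p(n)+n+2$, and all lines are bounded by $M=2^N$. Each line is a constant, a price, or an operation on at most two earlier lines. We can find any line, and the position of any order, in polynomial time.

Apply Lemma 8 with $m=3q(n)$, so that $\eta=2^{-N^3}$. If line $i$ applies $o$ to lines $j$ and $k$, let $Q_{n,i}$ be $o(2Mv_j,2Mv_k)/(2M)$, truncated to $[-\frac12,\frac12]$. If it is a constant or a price, let $Q_{n,i}$ be that number divided by $2M$. Unused indices get $Q_{n,i}=0$.

For large $n$, let $\epsilon_i$ be the distance between $2MV_{n,i}$ and the true value of line $i$. The true values lie in $[-M,M]$ and the approximate ones in $[-2M,2M]$. So each operation multiplies errors by at most $3M$, and truncation does not increase them. Therefore
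$$\epsilon_i\le2M\eta+3M\max_{j<i}\epsilon_j,$$
and by induction $\epsilon_i\le\eta((3M)^i-1)\le2^{-N}$.

Now consider the restricted $r$-trader that orders $2MV_{n,i}$ of $\phi$, where line $i$ holds the order of $\overline T$ for $\phi$. For large $n$, the value of its strategy is within $2^{p(n)+1-N}\le2^{-n}$ of that of $T_n$, in every world. The finitely many earlier days add a bounded amount. So the plausible assessments of the two traders differ by a bounded amount, and $\overline T$ does not exploit the market either. □

The proofs of Lemma 1 and Theorem 2 also work for exponential time traders, and then $\Theta_n$ only has to be listed in exponential time. Taking $\Theta_n$ to be the range of a sampler, we see that a market that resists restricted $r$-traders learns every efficiently samplable sequence of theorems, whether or not one-way functions exist. This consequence still holds if the restricted $r$-traders may read their plausible assessments, since that only gives us more traders.

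## 6 Open problems

Theorem 9 does not simulate $r$-traders that read the infimum and supremum of their plausible assessments. These numbers can carry information about $\overline D$ that is not computable in exponential time. Are $r$-traders and restricted $r$-traders still equivalent when both have this access?

Theorem 3 needs the orders to be nonincreasing in the price of their own stock. Is there still an inductor with small circuits if we drop both this condition and the broadcast?

Theorem 6 concerns the false entropy of the pair $(X,Y)$, and it normalizes the prices only on average over $y$. Is there a natural market whose entropy matches conditional HILL entropy instead? I also do not know whether the error $o(\ell)$ for $H_n$ can be improved to $o(1)$.
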